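\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bo}{\bm{0}}

\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE\bf Sharp tail dependence bounds for max-convolution\\[2mm] processes in two and three dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}

In this paper, we determine how much tail dependence a stationary max-convolution process in dimension $d=2$ or $3$ can have when its random kernels reach no further than a distance $r$. For every distance $h$, we find the exact maximum of the direction-averaged upper tail dependence coefficient over all random shapes and all normalizations, and we characterize the maximizers. The ball of radius $r$ is optimal for $h\le r$ and for no $h$ between $r$ and $2r$. At these longer distances the optimal kernel is an annulus or a spherical shell that depends on $h$. Near the range $2r$ the maximum has order $(2r-h)^{(d-1)/2}$, whereas balls with random radii give at most order $(2r-h)^{(d+1)/2}$. In the plane, we also construct processes that improve on disks by an unbounded factor and whose tail dependence decreases with distance. Finally, for $r<h<2r$, we show that no stationary process with a continuous isotropic tail dependence function vanishing beyond $2r$ exceeds our bound by more than a factor $(d+1)/2$.

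\section{Introduction}
\label{intro}

Spatial models for environmental extremes are often required to do two things at once. Nearby sites should be able to experience the same extreme event, and distant sites should be independent \citep{HW22}. For a stationary process $Z(\bs)$, $\bs\in\R^d$, with continuous marginal distribution $F_Z$, the first property is measured by the upper tail dependence coefficient
$$
\lambda_U(\bh)=\lim_{p\uparrow1}\Pr\left[F_Z\{Z(\bh)\}>p\mid F_Z\{Z(\bo)\}>p\right].
$$
The two requirements compete, and we ask how large $\lambda_U$ can be once the range of the model is fixed.

Finite range is usually obtained from kernels supported in a ball $B_r$ of radius $r$, as in moving maximum processes or the Cauchy convolutions of \citet{KH22}. The natural benchmark is the indicator kernel of $B_r$. Its tail dependence function is the normalized overlap $|B_r\cap(B_r+\bh)|/|B_r|$, known as Euclid's hat. Random kernels that are radially non-increasing produce exactly the scale mixtures of this function \citep{G99,SBS15}, so those supported in $B_r$ never exceed the benchmark.

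Recently, \citet{KH23} introduced the max-convolution processes
\begin{equation}
\label{eq-model}
Z(\bs)=\eta(|\cA(\bs)|)\sup_{\bx\in\cA(\bs)}W(\mathrm{d}\bx),\qquad \bs\in\R^d,
\end{equation}
where $\cA(\bs)$ is a compact set whose shape varies randomly with $\bs$, $W$ is a Fr\'echet noise and $\eta$ is a normalizing function. They derived the extreme-value limit for general shapes, and studied in detail disks with random radii in $[r_L,r_U]$. For disks, they noted that the normalized overlap is largest when both radii equal $r_U$, so this model also stays below Euclid's hat. Under a roughness condition on the radii involving a constant $K_0$, their Proposition~2 gives $\lambda_U(h)\le1-K_0h(2r_L+h)/r_U^2$ at small distances $h$. These results leave open how much can be gained from other shapes and other normalizations.

In this paper, we answer this question for $d\in\{2,3\}$ and kernels with $\cA(\bs)\subset\bs+B_r$, averaging $\lambda_U$ over directions if the model is anisotropic. We show that (i) nothing can be gained over the ball at distances $h\le r$; (ii) at every distance $r<h<2r$ the ball is strictly suboptimal, and the exact maximum is attained by a shell, which is an annulus when $d=2$; and (iii) the ratio of the maximum to Euclid's hat has order $r/(2r-h)$ as $h\uparrow2r$.

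The underlying geometric problem is to choose a subset of $B_r$ so as to maximize the probability that a step of length $h$, from a uniform point of the set in a uniform direction, ends in the set. This is a nonlocal Cheeger problem \citep{MST20}. When the step has a radially non-increasing density, rearrangement inequalities show that the whole ball is optimal; see \citet{BS22} and the references therein. They do not apply to steps of fixed length. If the volume of the set is fixed and the enclosing ball is dropped, one obtains the grasshopper problem of \citet{GK17}, for which a disk is never optimal. For that problem, \citet{L23} observed numerically a transition from balls to shells in three dimensions. Our proof uses the classical duality between dense subgraphs and fractional orientations \citep{H65,C00}, whose continuous version is known as calibration. The new ingredient is an explicit calibration for steps of fixed length, which we obtain by letting the enclosing ball grow.

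Section~\ref{sec-def} specifies the model, and Section~\ref{sec-tail} contains the main result, Proposition~\ref{prop-main}. Section~\ref{sec-plane} gives explicit formulas and a monotone example in the plane, and Section~\ref{sec-ext} treats processes of which only the range is known. Section~\ref{sec-num} reports some numerical values. The geometric estimates are proved in the Appendix.

\section{Max-convolution processes with bounded kernels}

Throughout, $d\in\{2,3\}$, $B_r$ is the closed ball of radius $r$ centered at the origin, and $\sigma$ is the uniform probability measure on the unit sphere.

\subsection{Model definition}
\label{sec-def}

In \eqref{eq-model}, the suprema of $W$ over disjoint sets are independent, and the supremum over a set $A$ has cumulative distribution function (cdf) $\exp(-|A|/z)$, $z>0$. The field $\cA$ is independent of $W$, its sets have positive volume, and $\eta$ is positive and measurable. We write
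$$
K(\bs,\bx)=\eta(|\cA(\bs)|)\,1\{\bx\in\cA(\bs)\},\qquad c=\E\int K(\bo,\bx)\dd\bx,
$$
and assume that $K$ is a jointly measurable random field with $c<\infty$. We also assume stationarity, meaning that the law of $\{\cA(\bs+\by)-\by\}_{\bs\in\R^d}$ does not depend on $\by$. The dependence between the shapes at different sites is otherwise arbitrary.

The next result restates Corollary~1 of \citet{KH23} in terms of the weights that different sites give to a single point of the noise.

\begin{prop}\label{prop-rep}\rm
With $f(\bs)=K(\bs,\bo)/c$, the process \eqref{eq-model} satisfies
\begin{equation}
\label{eq-rep}
\lambda_U(\bh)=\E\int\min\{f(\bx),f(\bx+\bh)\}\dd\bx,\qquad f\ge0,\qquad \E\int f(\bx)\dd\bx=1.
\end{equation}
If $\cA(\bs)\subset\bs+B_r$ for all $\bs$, then $f$ vanishes outside $B_r$.
\end{prop}

\noindent\textbf{Proof:}
Given $\cA$, the variables $Z(\bo)$ and $\max\{Z(\bo),Z(\bh)\}$ are Fr\'echet with scales $\int K(\bo,\bx)\dd\bx$ and $\int\max\{K(\bo,\bx),K(\bh,\bx)\}\dd\bx$. By dominated convergence, their survival functions multiplied by $z$ tend to the expected scales as $z\to\infty$. Inclusion--exclusion gives
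\begin{equation}
\label{eq-K}
\lambda_U(\bh)=c^{-1}\,\E\int\min\{K(\bo,\bx),K(\bh,\bx)\}\dd\bx .
\end{equation}
By stationarity, the pair inside the minimum has the same law as $(cf(-\bx),cf(\bh-\bx))$, which proves \eqref{eq-rep}. The last claim is immediate. \hfill$\Box$

\medskip
Our upper bound uses only \eqref{eq-rep} and the support of $f$. It therefore also covers mixed moving maxima and stationary Cauchy convolutions with kernels supported in $B_r$. We state it for
$$
\bar\lambda_U(h)=\int\lambda_U(h\bu)\,\sigma(\mathrm{d}\bu),
$$
which is simply $\lambda_U(h)$ for an isotropic model.

\subsection{Tail properties}
\label{sec-tail}

We take the distance between the two sites as the unit of length. For $\|\bx\|=\rho>0$, let
$$
F(t\mid\rho)=\sigma\{\bu:\|\bx+\bu\|\le t\}
$$
be the cdf of the norm after one step, and let $k(t\mid\rho)$ be its density. The density is zero unless $\rho$, $t$ and $1$ are the sides of a nondegenerate triangle. In that case, let $\theta$ be the angle opposite the side $t$, so that $\cos\theta=(\rho^2+1-t^2)/(2\rho)$. Then
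\begin{equation}
\label{eq-F}
F=\frac{\theta}{\pi},\quad k=\frac{t}{\pi\rho\sin\theta}\quad(d=2),\qquad\quad
F=\frac{1-\cos\theta}{2},\quad k=\frac{t}{2\rho}\quad(d=3).
\end{equation}
Since $\rho\sin\theta$ is the height of the triangle over its unit side, in both dimensions
\begin{equation}
\label{eq-rev}
\rho^{d-1}k(t\mid\rho)=t^{d-1}k(\rho\mid t).
\end{equation}
Thus $I(a,t)=\int_0^aF(t\mid\rho)\rho^{d-1}\dd\rho$ is symmetric in $(a,t)$. It equals $|B_a\cap(B_t+\bu)|$ divided by the area of the unit sphere. Euclid's hat at distance $h$ is $H(r/h)$, where $H(t)=d\,t^{-d}I(t,t)$.

We now define the function that gives the sharp bound. Put $\Lambda(t)=0$ for $t\le1/2$. For $t>1/2$, let $\Lambda(t)$ be the solution $\lambda$ of
\begin{equation}
\label{eq-Lambda}
\Phi(\lambda,t):=\int_0^t\left[\min\{\lambda,2F(t\mid\rho)\}-F(t\mid\rho)\right]\rho^{d-1}\dd\rho=0 .
\end{equation}
To see that this is well defined, let $M(t)=\sup_{0<\rho\le t}F(t\mid\rho)$. The function $\Phi(\cdot,t)$ is nondecreasing, and strictly increasing on $[0,2M(t)]$. It is negative at $0$, and it is positive at $M(t)$ because $F(t\mid\cdot)$ is continuous and not constant. Hence the solution is unique and $0<\Lambda(t)<M(t)$. As $\Phi$ is continuous, $\Lambda$ is continuous on $(1/2,\infty)$. The following lemma is proved in the Appendix.

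\begin{lemma}\label{lem}\rm
(a) If $t\ge1$ and $0<\rho\le t$, then $\Lambda(t)=H(t)<2F(t\mid\rho)$, $H'(t)>0$, and
$$
\frac{H'(t)}{1-H(t)}\{1-F(t\mid\rho)\}\le2k(t\mid\rho).
$$
(b) If $1/2<t<1$, then $M(t)<2F(t\mid t)$, and
$$
\{\rho\in(0,t]:2F(t\mid\rho)\ge\Lambda(t)\}=[a(t),t],\qquad 1-t<a(t)<\min\{t,(1-t^2)^{1/2}\}.
$$
The functions $\Lambda$ and $a$ are continuously differentiable on $(1/2,1)$, $a'(t)<0$, and
\begin{equation}
\label{eq-key}
0<\Lambda'(t)<2k(t\mid\rho),\qquad 1-t<\rho\le t.
\end{equation}
(c) If $1/2<t<1$, then $M(t)\le(d+1)\Lambda(t)/2$.
\end{lemma}

We put $a(t)=0$ for $t\ge1$, so that $a$ is continuous on $(1/2,\infty)$. By the lemma, \eqref{eq-Lambda} can be written as
\begin{equation}
\label{eq-shell}
\Lambda(t)\,\{t^d-a(t)^d\}/d=I(t,t)-2I\{a(t),t\}.
\end{equation}

\begin{prop}\label{prop-main}\rm
Let $d\in\{2,3\}$, and let $\lambda_U$ be given by \eqref{eq-rep}, where $f$ vanishes almost everywhere (a.e.) outside $B_r$. Then
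\begin{equation}
\label{eq-main}
\bar\lambda_U(h)\le\Lambda(r/h),\qquad 0<h<2r.
\end{equation}
Equality holds at $h$ if and only if, almost surely, $f$ is a.e.\ equal to a (possibly random) multiple of the indicator function of
$$
S_h=\{\bx: h\,a(r/h)\le\|\bx\|\le r\}.
$$
In particular, the process \eqref{eq-model} with $\cA(\bs)=\bs+S_h$ attains the bound. For $h\le r$, $S_h=B_r$ and the bound is $H(r/h)$. For $r<h<2r$, $S_h$ is a shell with positive inner radius and the bound is strictly larger than $H(r/h)$.
\end{prop}

\noindent\textbf{Proof:}
After rescaling, the distance is $1$ and the radius is $T=r/h>1/2$. We shall divide each pair of points of $B_T$ at unit distance between its two endpoints, in such a way that no point receives more than $\Lambda(T)/2$ in total.

\emph{Step 1: the weights.} For $0<\rho\le t\le T$, define
$$
L(\rho,t)=\min\{\Lambda(t),2F(t\mid\rho)\},\quad N(t)=1-H\{\max(t,1)\},\quad
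V(\rho,t)=\frac{L(\rho,t)-F(t\mid\rho)}{N(t)}.
$$
For $t\le1/2$ we have $V=0$. Together with \eqref{eq-Lambda}, this gives
\begin{equation}
\label{eq-zero}
\int_0^tV(\rho,t)\rho^{d-1}\dd\rho=0,\qquad 0<t\le T.
\end{equation}
As $t\downarrow1/2$, we have $\Lambda(t)<2F(t\mid t)\to0$. By Lemma~\ref{lem}, $\Lambda$ is therefore continuous, nondecreasing, and continuously differentiable except possibly at $1/2$ and $1$. It follows that $\Lambda$ and $V(\rho,\cdot)$ are absolutely continuous. For each $\rho$ and all but finitely many $t>\rho$, the derivative $v=\partial V/\partial t$ satisfies
$$
N(t)v(\rho,t)=
\begin{cases}
0, & t<1/2,\\
k(t\mid\rho), & 1/2<t<1,\ \rho<a(t),\\
\Lambda'(t)-k(t\mid\rho), & 1/2<t<1,\ \rho>a(t),\\[1mm]
\dfrac{H'(t)}{1-H(t)}\{1-F(t\mid\rho)\}-k(t\mid\rho), & t>1.
\end{cases}
$$
In every case, Lemma~\ref{lem} gives $N(t)|v(\rho,t)|\le k(t\mid\rho)$. For $\rho<t\le T$, we set
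$$
b(\rho,t)=\frac{N(T)\,v(\rho,t)}{k(t\mid\rho)},\qquad b(t,\rho)=-b(\rho,t),
$$
and we put $b=0$ wherever this leaves it undefined. Since $N$ is positive and non-increasing, $|b|\le1$.

\emph{Step 2: the total weight of a point.} Substituting $V(\rho,t)=V(\rho,\rho)+\int_\rho^tv(\rho,s)\dd s$ in \eqref{eq-zero}, we get
$$
\int_0^t\left\{V(s,s)s^{d-1}+\int_0^sv(\rho,s)\rho^{d-1}\dd\rho\right\}\dd s=0,\qquad 0<t\le T.
$$
Here Fubini's theorem applies because $|v|\le k/N(T)$. The expression in braces therefore vanishes for a.e.\ $s$. For such $s$, \eqref{eq-rev} yields
\begin{align*}
\int_0^Tb(s,t)k(t\mid s)\dd t
&=N(T)\left\{\int_s^Tv(s,t)\dd t-\int_0^sv(t,s)(t/s)^{d-1}\dd t\right\}\\
&=N(T)V(s,T)=L(s,T)-F(T\mid s).
\end{align*}
For $\bx,\by\in B_T$, let $w(\bx,\by)=\{1+b(\|\bx\|,\|\by\|)\}/2$. Then $0\le w\le1$, $w(\bx,\by)+w(\by,\bx)=1$, and for a.e.\ $\bx\in B_T$,
\begin{equation}
\label{eq-load}
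2\int w(\bx,\bx+\bu)\,1\{\bx+\bu\in B_T\}\,\sigma(\mathrm{d}\bu)=L(\|\bx\|,T).
\end{equation}

\emph{Step 3: the bound.} Fix an integrable realization of $f$. For $\bx,\by\in B_T$,
\begin{equation}
\label{eq-min}
\min\{f(\bx),f(\by)\}\le w(\bx,\by)f(\bx)+w(\by,\bx)f(\by).
\end{equation}
We integrate this over the pairs $(\bx,\by)=(\bx,\bx+\bu)\in B_T^2$ with respect to $\mathrm{d}\bx\,\sigma(\mathrm{d}\bu)$. This measure is invariant under exchanging $\bx$ and $\by$, so \eqref{eq-load} gives
\begin{equation}
\label{eq-chain}
\iint\min\{f(\bx),f(\bx+\bu)\}\dd\bx\,\sigma(\mathrm{d}\bu)\le\int_{B_T} f(\bx)L(\|\bx\|,T)\dd\bx\le\Lambda(T)\int f(\bx)\dd\bx.
\end{equation}
Taking expectations proves \eqref{eq-main}.

Now let $f$ be the indicator of $S=\{a\le\|\bx\|\le T\}$, where $a=a(T)$. Up to the area of the unit sphere, the left side of \eqref{eq-chain} is $I(T,T)-2I(a,T)+I(a,a)$. By \eqref{eq-shell}, this is at least the right side, so equality holds.

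\emph{Step 4: the equality case.} Equality in \eqref{eq-main} forces equality throughout \eqref{eq-chain} almost surely. Then $f=0$ a.e.\ outside $S$, because $L<\Lambda(T)$ on $B_T\setminus S$. By \eqref{eq-min}, we also have $f(\bx)=f(\bx+\bu)$ for a.e.\ pair in $B_T^2$ with $|b|<1$.

Write $\rho=\|\bx\|$ and $t=\|\bx+\bu\|$. If $T>1$, then $|b|\le N(T)/N(t)<1$ whenever $0<\rho<t<T$. If $T\le1$, then \eqref{eq-key} gives $|b|<1$ whenever $1/2<t<T$ and $a(t)<\rho<t$. In each case these conditions define an open set of pairs $(\bx,\bu)$. Every $\bx_0$ with $a(T)<\|\bx_0\|<T$ belongs to such a pair $(\bx_0,\bu_0)$: take $t$ slightly above $\max(\|\bx_0\|,1)$ if $T>1$, and slightly below $T$ otherwise.

Let $g$ be the convolution of $f$ with a smooth mollifier of sufficiently small support. Then $g(\bx)=g(\bx+\bu)$ on a product neighborhood of $(\bx_0,\bu_0)$ that does not depend on the mollifier. On this neighborhood, $g(\bx+\bu-\bu')=g(\bx+\bu)=g(\bx)$ for unit vectors $\bu'$ close to $\bu$. Differentiating in $\bu'$ shows that $\nabla g(\bx)$ is parallel to $\bu$. Since $\bu$ ranges over an open subset of the sphere, $\nabla g(\bx)=0$. Thus $f$ is a.e.\ constant near $\bx_0$. The set $\{a(T)<\|\bx\|<T\}$ is connected, so $f$ is a.e.\ constant on $S$. The remaining claims follow from Lemma~\ref{lem} and this characterization. \hfill$\Box$

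\begin{corol}\label{cor}\rm
Under the assumptions of Proposition~\ref{prop-main}, equality in \eqref{eq-main} cannot hold at two different distances unless both are at most $r$. Moreover, as $\varepsilon=1-h/(2r)\downarrow0$,
$$
\Lambda(r/h)\sim\frac{4\sqrt2}{\pi}\cos\left(\frac{4\pi}{9}\right)\varepsilon^{1/2}\quad(d=2),\qquad
\Lambda(r/h)\sim\left(1-\frac1{\sqrt2}\right)\varepsilon\quad(d=3),
$$
whereas $H(r/h)$ has order $\varepsilon^{(d+1)/2}$.
\end{corol}

\noindent\textbf{Proof:}
The first claim holds because the inner radius $h\,a(r/h)$ is strictly increasing on $[r,2r)$. Next, let $t=r/h$ and $\rho=1-t+(2t-1)y$ with $0<y\le1$. Uniformly in $y$,
$$
1-\cos\theta=\frac{(t-1+\rho)(t+1-\rho)}{2\rho}=\varepsilon y\{1+O(\varepsilon)\},
$$
so that $F(t\mid\rho)=F(t\mid t)\,y^{(d-1)/2}\{1+O(\varepsilon)\}$. For $\rho\le1-t$ we have $F(t\mid\rho)=0$. By \eqref{eq-Lambda}, every limit point $\kappa\in[0,2]$ of $\Lambda(t)/F(t\mid t)$ satisfies
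$$
\int_0^1\min\{\kappa,2y^{(d-1)/2}\}\dd y=\frac{2}{d+1}.
$$
For $d=2$ this reads $\kappa^3-12\kappa+8=0$, whose only root in $[0,2]$ is $4\cos(4\pi/9)$. For $d=3$ it reads $\kappa^2-4\kappa+2=0$, so $\kappa=2-\sqrt2$. Finally, $F(t\mid t)\sim(2\varepsilon)^{1/2}/\pi$ for $d=2$ and $F(t\mid t)=\varepsilon/2$ for $d=3$, and the same expansion shows that $H(t)$ has order $\varepsilon F(t\mid t)$. \hfill$\Box$

\subsection{Planar special case}
\label{sec-plane}

Let $d=2$ and $\phi=\arccos\{h/(2r)\}$. Then $H(r/h)=(2\phi-\sin2\phi)/\pi$, which is convex in $h$. Proposition~\ref{prop-main} therefore gives
$$
1-\bar\lambda_U(h)\ge1-H(r/h)\ge\left(\frac13+\frac{\sqrt3}{2\pi}\right)\frac hr,\qquad 0<h\le r.
$$
This linear loss of tail dependence holds for all shapes contained in disks of radius $r$, and needs no roughness condition.

For $r<h<2r$, consider the triangle whose sides are $r$, $h$ and the inner radius of $S_h$. Let $\alpha$ be the angle opposite $r$, and let $\beta_0$ be the angle opposite the inner radius. Then $\Lambda(r/h)=2\alpha/\pi$, and the inner radius is $r\sin\beta_0/\sin\alpha$. With $t=r/h$ and $a=a(t)$, the area of a lens gives $2\pi I(a,t)=a^2\alpha+t^2\beta_0-t\sin\beta_0$. The law of sines and \eqref{eq-shell} then become
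\begin{equation}
\label{eq-explicit}
\sin(\alpha+\beta_0)=2\cos\phi\sin\alpha,\qquad
\alpha+\beta_0-2\cos\phi\sin\beta_0=\phi-\sin\phi\cos\phi .
\end{equation}

The annulus $S_h$ is tuned to a single distance, and in applications one usually wants $\lambda_U$ to decrease with distance. Annuli with a random inner radius meet this requirement and still improve on disks by an unbounded factor.

\begin{prop}\label{prop-mono}\rm
Let $d=2$ and $0<\gamma<1$. Let $Y$ have density $\gamma(1-\gamma)y^{-\gamma}$ on $(0,1)$ and mass $1-\gamma$ at $1$. Consider \eqref{eq-model} with $\eta(z)=1/z$ and
$$
\cA(\bs)=\{\bx:(1-Y)r^2\le\|\bx-\bs\|^2\le r^2\}.
$$
Then $\lambda_U$ is isotropic and strictly decreasing on $(0,2r)$, and with $\varepsilon=1-h/(2r)$,
$$
\lambda_U(h)\ge(1-\gamma)(4\varepsilon)^{-\gamma}H(r/h),\qquad 0<h<2r.
$$
\end{prop}

\noindent\textbf{Proof:}
Take $r=1$. We have $\E[Y^{-1}1\{Y\ge y\}]=(1-\gamma)y^{-\gamma}$ for $0<y\le1$, so \eqref{eq-K} gives
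$$
\lambda_U(h)=\frac{1-\gamma}{\pi}\int_{B_1\cap(B_1+\bh)}\left\{1-\min(\|\bx\|^2,\|\bx-\bh\|^2)\right\}^{-\gamma}\dd\bx .
$$
If $h\ge1$, both norms are at least $h-1$ on the domain of integration, so the term in braces is at most $h(2-h)\le4\varepsilon$. If $h<1$, it is at most $1<4\varepsilon$. This proves the lower bound.

A chord of $B_1$ that is parallel to $\bh$ and has length $2\ell$ contributes $2\int_{h-\ell}^{h/2}(\ell^2-z^2)^{-\gamma}\dd z$ to the integral if $h<2\ell$, and zero otherwise. For $0<h<2\ell$, the derivative of this contribution in $h$ is
$$
(2\ell-h)^{-\gamma}\left[\{(2\ell+h)/4\}^{-\gamma}-2h^{-\gamma}\right].
$$
It is negative because $(2\ell+h)/4>h/2$ and $2^\gamma<2$. Integrating over the chords proves strict monotonicity. \hfill$\Box$

\medskip
Near the range, this lower bound has order $\varepsilon^{3/2-\gamma}$. Monotone models thus come arbitrarily close to the optimal exponent $1/2$ of Corollary~\ref{cor}.

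\subsection{Extension to processes with a given range}
\label{sec-ext}

Suppose now that we know only that $\lambda_U(\bh)=0$ for $\|\bh\|>2r$. For many max-convolutions, this already implies the support condition in Proposition~\ref{prop-main}. Assume that $\cA(\bo)$ has a rotation-invariant law, and that $\Pr\{\bx\in\cA(\bs_1)\cap\cA(\bs_2)\}>0$ whenever $\Pr\{\bx\in\cA(\bs_i)\}>0$ for $i=1,2$. The second assumption holds, for example, for deterministic kernels and for shape parameters linked by a nondegenerate Gaussian copula.

The set $D=\{\bx:\Pr\{\bx\in\cA(\bo)\}>0\}$ is then radial, and \eqref{eq-K} gives $|D\cap(D+\bh)|=0$ for $\|\bh\|>2r$. If $D$ had a density point $\bx$ with $\|\bx\|>r$, then $-\bx$ would be one too, and $\bh=2\bx$ would give a contradiction. Hence $f$ vanishes a.e.\ outside $B_r$, and \eqref{eq-main} holds.

For isotropic processes with no kernel representation, the bound at long distances remains valid up to a constant factor.

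\begin{prop}\label{prop-range}\rm
Let $Z$ be a stationary process on $\R^d$, $d\in\{2,3\}$, with continuous margins. Assume that $\lambda_U$ exists, is continuous and isotropic, and vanishes for $\|\bh\|\ge2r$. Then
$$
\lambda_U(h)\le\frac{d+1}{2}\,\Lambda(r/h),\qquad r<h<2r.
$$
\end{prop}

The proof uses the following theorem of \citet{R70}. A smooth radial positive definite function with compact support in the interior of $B_{2t}$ is a uniformly convergent sum $\sum_jg_j*\tilde g_j$, where each $g_j$ is smooth and supported in $B_t$, and $\tilde g_j(\bx)=\overline{g_j(-\bx)}$. Its use in extremal problems is standard \citep{KR03,EGR04}. What we add is the comparison with a value that a tail dependence function attains.

\medskip
\noindent\textbf{Proof:}
Rescale so that $h=1$ and $r=T$, and fix $t\in(T,1)$. The function $\lambda_U$ is positive definite, being a limit of rescaled second moment kernels of exceedance indicators. Let $\zeta$ be a smooth radial probability density supported in $B_\delta$, with $\delta<t-T$. Rudin's theorem applies to $\varphi=\lambda_U*\zeta*\zeta$. Using $2|g_j(\bx)g_j(\by)|\le|g_j(\bx)|^2+|g_j(\by)|^2$ for pairs in $B_t$ at unit distance, we obtain
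$$
\int\varphi(\bu)\,\sigma(\mathrm{d}\bu)\le\sum_j\int_{B_t}|g_j(\bx)|^2F(t\mid\|\bx\|)\dd\bx\le M(t)\varphi(\bo)\le M(t).
$$
Letting $\delta\downarrow0$ and applying Lemma~\ref{lem}(c) gives $\lambda_U(1)\le(d+1)\Lambda(t)/2$. We conclude by letting $t\downarrow T$. \hfill$\Box$

\section{Numerical illustration}
\label{sec-num}

Table~\ref{tab} compares the planar bound, obtained by solving \eqref{eq-explicit} numerically, with the largest value available in the disk model of \citet{KH23} with $r_U=r$. At three quarters of the range, the optimal annulus gives about a third more tail dependence than the disk. At $95\%$ of the range, it gives more than five times as much. None of the proofs relies on these values.

\begin{table}[h]
\centering
\caption{Largest upper tail dependence coefficient at distance $h$ in the plane, for disk kernels of radius at most $r$ and for arbitrary kernels contained in disks of radius $r$.}
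\label{tab}
\medskip
\begin{tabular}{l|ccccc}
$h/r$ & 1.00 & 1.25 & 1.50 & 1.75 & 1.90\\
\hline
Disks, $H(r/h)$ & 0.391 & 0.260 & 0.144 & 0.052 & 0.013\\
All shapes, $\Lambda(r/h)$ & 0.391 & 0.279 & 0.196 & 0.122 & 0.073\\
Inner radius of $S_h$, divided by $r$ & 0 & 0.28 & 0.54 & 0.78 & 0.91
\end{tabular}
\end{table}

\section*{Conclusion}

We have found, at every distance, the largest direction-averaged tail dependence of a stationary max-convolution process in two or three dimensions whose kernels lie in balls of radius $r$. Up to half the range, no random shape or normalization improves on the ball. Beyond half the range, hollow kernels are strictly better, the gain is unbounded near the range, and no single model is optimal at two such distances.

Two questions remain. The estimates in Lemma~\ref{lem} are specific to $d\in\{2,3\}$, and we make no claim in higher dimensions. We also do not know whether the factor $(d+1)/2$ in Proposition~\ref{prop-range} can be replaced by one.

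\section*{Appendix}

We now prove Lemma~\ref{lem}.

\medskip
\noindent\emph{Part (a).} Let $t\ge1$. Then $(\rho^2+1-t^2)/(2\rho)$ increases with $\rho$, so $F(t\mid\rho)\ge F(t\mid t)$ for $\rho\le t$. By \eqref{eq-rev}, $I(t,t)=2\int_0^tF(\rho\mid\rho)\rho^{d-1}\dd\rho$. The function $F(\rho\mid\rho)$ vanishes for $\rho\le1/2$ and increases strictly afterwards. Hence $H(t)<2F(t\mid t)\le2F(t\mid\rho)$, and $\lambda=H(t)$ solves \eqref{eq-Lambda}.

Let $q$ be the density of one coordinate of a uniform point of $B_1$. It decreases on $[0,1]$, and $1-H(t)=2\int_0^{1/(2t)}q(z)\dd z$. Therefore
$$
0<H'(t)=t^{-2}q\{1/(2t)\}\le\{1-H(t)\}/t\le1-H(t),
$$
and it suffices to show that $1-F\le2k$. If $\rho\le t-1$, then $F=1$. Otherwise \eqref{eq-F} applies. For $d=3$, we have $2k=t/\rho\ge1$. For $d=2$, with $\omega=\pi-\theta$,
$$
\frac{1-F}{k}=\frac{\rho}{t}\,\omega\sin\omega\le\frac{4}{\pi^2}\,\omega^2(\pi-\omega)\le\frac{16\pi}{27}<2 .
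$$

\medskip
\noindent\emph{Parts (b) and (c): common steps.} Let $1/2<t<1$. Since $F(t\mid\rho)=0$ for $\rho\le1-t$, \eqref{eq-Lambda} implies
\begin{equation}
\label{eq-lower}
\Lambda(t)\ge\frac{t^dH(t)}{t^d-(1-t)^d}.
\end{equation}
The inequality $M(t)<2F(t\mid t)$ is checked directly at the start of each of the two cases below. It gives $\Lambda(t)<2F(t\mid t)$.

For $0<\lambda<2F(t\mid t)$, let $\alpha$ be the value of $\theta$ for which $2F=\lambda$ in \eqref{eq-F}. Then $2F(t\mid\rho)\ge\lambda$ if and only if
$$
\rho^2-2\rho\cos\alpha+1-t^2\le0 .
$$
This quadratic is positive at $1-t$ and negative at $t$, and the product of its roots is $1-t^2$. Its smaller root $a$ is therefore smooth in $(\lambda,t)$ and satisfies $1-t<a<\min\{t,(1-t^2)^{1/2}\}$. The last bound shows that $\partial F(t\mid\rho)/\partial\rho>0$ at $\rho=a$. We can now write
$$
\Phi(\lambda,t)=\lambda(t^d-a^d)/d+2I(a,t)-I(t,t).
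$$
By symmetry, $I$ has the continuous partial derivatives $a^{d-1}F(t\mid a)$ and $t^{d-1}F(a\mid t)$. The derivative of the right side with respect to $a$ vanishes, because $2F(t\mid a)=\lambda$. By the implicit function theorem, $\Lambda(t)$ and $a=a(t)$ are continuously differentiable, and
\begin{equation}
\label{eq-der}
\Lambda'(t)=\frac{2F(t\mid t)-2F(a\mid t)-\Lambda(t)}{\int_a^t(\rho/t)^{d-1}\dd\rho}.
\end{equation}
Differentiating $2F\{t\mid a(t)\}=\Lambda(t)$ shows that $a'(t)$ has the sign of $\Lambda'(t)-2k(t\mid a)$. Thus $a'<0$ follows from \eqref{eq-key}. It remains to prove $M(t)<2F(t\mid t)$, \eqref{eq-key} and part (c).

\medskip
\noindent\emph{The case $d=2$.} Let $\phi=\arccos\{1/(2t)\}\in(0,\pi/3)$. In the triangle with sides $\rho,t,1$, let $\beta$ be the angle opposite $\rho$, and put $\psi=\theta+\beta$. Then
$$
\cos\beta=\frac{1+t^2-\rho^2}{2t},\qquad \cos\psi=\frac{1-t^2-\rho^2}{2\rho t}.
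$$
As $\rho$ increases from $1-t$ to $t$, $\beta$ increases from $0$ to $\phi$ and $\psi$ increases from $0$ to $2\phi$. The angle $\theta$ is acute, and the law of sines gives
$$
\theta=\Theta(\psi):=\arcsin(t\sin\psi),\qquad k(t\mid\rho)=\frac1{\pi\sin\beta}\ge\frac1{\pi\sin\phi}.
$$
The function $\Theta$ increases on $[0,\pi/2]$, with $\Theta(0)=0$ and $\Theta'(0)=t$. It is concave on $[0,\pi]$, since $\Theta''(\psi)=-t(1-t^2)\sin\psi\,(1-t^2\sin^2\psi)^{-3/2}$. Hence $\Theta(\psi)\le t\psi$, and $\Theta(\psi)\le2\Theta(\psi/2)\le2\Theta(\phi)$ for $\psi\le2\phi$. This proves
\begin{equation}
\label{eq-M}
M(t)\le2\Theta(\phi)/\pi<2\phi/\pi=2F(t\mid t).
\end{equation}

Let $\alpha$ and $\beta_0$ be the values of $\theta$ and $\beta$ at $\rho=a(t)$. Then $\Lambda(t)=2\alpha/\pi$ and $F(a\mid t)=\beta_0/\pi$, so \eqref{eq-der} becomes
$$
\Lambda'(t)=\frac2\pi\cdot\frac{\phi-\alpha-\beta_0}{\cos\beta_0-\cos\phi}.
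$$
By \eqref{eq-M} and $\Lambda<M$, we have $\alpha<\Theta(\phi)$. The radius at which $\psi=\phi$ therefore exceeds $a(t)$. Thus $\alpha+\beta_0<\phi$ and $\Lambda'(t)>0$.

For the upper bound in \eqref{eq-key}, it suffices to show that
\begin{equation}
\label{eq-need}
\int_{\beta_0}^{\phi}\left(1-\frac{\sin z}{\sin\phi}\right)\dd z<\alpha .
\end{equation}
Since $\sin z/\sin\phi\ge z/\phi$, the left side is at most $(\phi-\beta_0)^2/(2\phi)<\phi/2$. So \eqref{eq-need} holds if $\alpha\ge\phi/2$. Whatever the value of $\alpha$, \eqref{eq-lower} gives
\begin{equation}
\label{eq-alpha}
\alpha\ge\frac{\phi-\sin\phi\cos\phi}{4\cos\phi\,(1-\cos\phi)}\ge\frac{\tan\phi}{3}.
\end{equation}
The second inequality holds because $\phi-\sin\phi\cos\phi-\frac43\sin\phi\,(1-\cos\phi)$ vanishes at $0$ and has derivative $\frac23(1-\cos\phi)^2$. From $\alpha=\Theta(\alpha+\beta_0)\le t(\alpha+\beta_0)$ and $\phi<\pi/3$, we deduce
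$$
\alpha+\beta_0\ge2\alpha\cos\phi\ge\frac23\sin\phi\ge\frac{\sqrt3}{\pi}\,\phi>\frac{11}{20}\,\phi .
$$
If $\alpha<\phi/2$, then $y=\alpha/\phi$ lies in $[1/3,1/2]$. On this interval the convex function $(9/20+y)^2-2y$ is negative, as it is negative at both endpoints. Consequently,
$$
\frac{(\phi-\beta_0)^2}{2\phi}<\frac\phi2\left(\frac9{20}+y\right)^2<\phi y=\alpha,
$$
which proves \eqref{eq-need}.

For part (c), by \eqref{eq-alpha} it suffices to show that $\Theta(\psi)\le\tan\phi$ for $\psi\le2\phi$. If $\phi\le\pi/4$, then $\Theta(\psi)\le\Theta(2\phi)=\phi\le\tan\phi$. Otherwise $t>2^{-1/2}$, and $\Theta(\psi)\le\arcsin t\le(4t^2-1)^{1/2}=\tan\phi$. The middle inequality holds at $t=2^{-1/2}$ and at $t=1$, and it extends to the interval between them because its left side is convex and its right side is concave.

\medskip
\noindent\emph{The case $d=3$.} For $1-t<\rho\le t$,
$$
F(t\mid\rho)=\frac{t-1+\rho}{\rho}\cdot\frac{t+1-\rho}{4}\le\frac{2t-1}{t}\cdot\frac t2 .
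$$
Hence $M(t)\le t-1/2<(2t-1)/(2t)=2F(t\mid t)$. We have $2k(t\mid\rho)=t/\rho\ge1$ and $2F(t\mid t)-2F(a\mid t)=\int_a^t(\rho/t)\dd\rho$. By \eqref{eq-der}, \eqref{eq-key} therefore follows from
\begin{equation}
\label{eq-three}
\int_a^t\frac\rho t\left(1-\frac\rho t\right)\dd\rho<\Lambda(t)<\frac{t^2-a^2}{2t}.
\end{equation}
Replacing $a$ by $1-t$ shows that the integral is at most
$$
\frac{(2t-1)^2(2-t)}{6t^2}<\frac{(2t-1)^2(4t+1)}{16t^3}=H(t)\le\Lambda(t),
$$
where the strict inequality is equivalent to $8t^2-4t+3>0$. For the other side of \eqref{eq-three}, \eqref{eq-shell} and $\rho^2k(s\mid\rho)\le\rho s/2$ give
$$
\Lambda(t)\,\frac{t^3-a^3}{3}\le I(t,t)-2I(a,t)+I(a,a)=\int_a^t\!\!\int_a^t\rho^2k(s\mid\rho)\dd s\dd\rho\le\frac{(t^2-a^2)^2}{8}.
$$
Since $t^3-a^3\ge t(t^2-a^2)$, we get $\Lambda(t)\le3(t^2-a^2)/(8t)$, which completes the proof of \eqref{eq-three}. Finally, \eqref{eq-lower} yields
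$$
\frac{M(t)}{\Lambda(t)}\le\frac{8(t^2-t+1)}{4t+1}\le2,
$$
because $(2t-1)(2t-3)\le0$. This proves part (c). \hfill$\Box$

\end{document}
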